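# Sharp Horizon Constants for Attaining the Oracle Variance in Surrogate-assisted Adaptive Experiments with Delayed Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Wei and Wang proposed a covariate-adjusted response-adaptive (CARA) design that combines immediate surrogates with delayed primary outcomes. Its target is the variance of an oracle who knows the data distribution. We determine how long an experiment must be for any design to reach this target. We consider two arms, equal stages, a balanced first stage, assignment probabilities in $[0,1]$, and discrete covariates and surrogates. Delays are independent of outcomes given arm and covariates, are zero with positive probability, and are either at most $d$ stages or infinite. The shortest horizon at which one design matches the oracle at every distribution in the model is $cd+O(1)$. Without attrition, $c=2$ if the surrogate is uninformative and $c=1+\sqrt5/2$ if it may be informative. If the eventual response rate is known only to be at least a fixed $\pi\in(0,1)$, then $c=\max\{3,1+\pi^{-1/2}\}$. The lower bounds cover all such designs and all estimators, and one allocation rule gives all the upper bounds.

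## 1 Introduction

### 1.1 Motivation

A subject who enrolls late in a trial may contribute a surrogate but no primary outcome. When delays differ between arms, the efficient allocation therefore varies over time. Each late stage goes to the arm that uses it better, and the early stages compensate. Shi, Wei and Wang [1] derived the efficiency bound for this problem. Their design randomizes equally until the whole delay distribution can be estimated, and then calibrates toward the oracle allocation.

The difficulty is that the early stages are spent before the experimenter knows what they must compensate for. Large stages do not remove this difficulty, since a delay of length $l$ cannot be observed until $l$ stages have passed. We ask how many stages are needed for the oracle variance to be attainable nonetheless.

We make three contributions.

1. We give a design that adapts from the second stage onward, and lower bounds for all designs with a balanced first stage. Under the assumptions of Section 2, the two match up to a number of stages that does not grow with the maximal delay $d$.

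2. We find two discontinuities. Allowing an informative surrogate raises the leading term of the required horizon from $2d$ to $(1+\sqrt5/2)d$. Allowing any unknown attrition raises it to $3d$, where it stays until attrition may exceed three quarters.

3. We show that the enrollment condition in Theorem 2 of [1] needs to be strengthened. For small overlap constants, no design attains the oracle variance on all distributions that satisfy it.

### 1.2 Related literature

**Delayed outcomes.** Classical results show that response-adaptive designs keep their limit theory when delays are short relative to recruitment [3]; see [4] for a recent grouped version. In [1] and in Ma, Wang and Wei [2], delays occupy a fixed fraction of the trial. These two papers are the closest to ours. The design of [2] extrapolates the delay distribution and reoptimizes after each stage, and its authors note that the oracle is generally out of reach with finitely many stages. We keep their reoptimization but guard against every possible extrapolation. We know of no earlier matching conditions for attainability in these models.

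**Surrogates.** Kallus and Mao [5] quantify the efficiency gained from surrogates when primary outcomes are scarce. Fan, Wang and Wei [6] attain the efficiency bound adaptively when surrogates accompany undelayed outcomes.

**Lower bounds.** Hahn, Hirano and Karlan [7] use a first wave to optimize the propensity score. Armstrong [8] shows that, without delays, no design improves on the optimized bound. Our question is whether the optimized bound can be reached. We use the van Trees inequality [9] together with pairs of instances that delay makes indistinguishable, a device familiar from delayed bandits [10].

## 2 Problem setup

We use the model of [1]. There are $T$ stages of $n$ subjects each, with $N=nT$, $T$ fixed and $n\to\infty$. Subjects have i.i.d. covariates and potential outcomes $(X,S(0),S(1),Y(0),Y(1))$. The covariate $X$ and the surrogates $S(a)$ take finitely many values, and $Y(a)$ has a finite fourth moment. The target is $\tau=\mathbb E[Y(1)-Y(0)]$.

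After assignment to arm $A$, the surrogate is seen at once and the primary outcome is seen $D\in\{0,\dots,d\}\cup\{\infty\}$ stages later. Given $(X,A)$, the delay is independent of the potential outcomes and of the other subjects, with distribution function
$$\rho_a(l\mid x)=\mathbb P(D\le l\mid A=a,X=x).$$
We assume that $d\ge1$ is known, that $T\ge d+2$, and that $\rho_a(0\mid x)>0$.

Let $\tau(a,x,s)=\mathbb E[Y(a)\mid X=x,S(a)=s]$ and $\tau(a,x)=\mathbb E[Y(a)\mid X=x]$. The residual and explained variances are
$$\sigma_a^2(x)=\mathbb E[\{Y(a)-\tau(a,x,S(a))\}^2\mid X=x],\qquad \bar\sigma_a^2(x)=\operatorname{Var}\{\tau(a,x,S(a))\mid X=x\}.$$
We assume $\sigma_a^2(x)>0$.

For $\pi\in(0,1]$, let $\mathcal P_\pi$ contain all such distributions with $\rho_a(d\mid x)\ge\pi$. Thus $\mathcal P_1$ is the model without attrition. Let $\mathcal P_1^0$ be its submodel with an uninformative surrogate, $\bar\sigma_a\equiv0$.

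A *design* treats each stage-$t$ subject independently with probability $e_t(X)\in[0,1]$. As in [1], $e_1=1/2$. Each later $e_t$ is any, possibly randomized, function of the data available at the end of stage $t-1$. The analysis takes place at the end of stage $T$.

## 3 Design objective

Fix a covariate value and drop it from the notation. Put $F=T-d$. We call stages $1,\dots,F$ *early*, and we index the others by their lag $l=T-t\in\{0,\dots,d-1\}$. An allocation matters only through
$$m=\sum_{t\le F}e_t\in[\tfrac12,F-\tfrac12],\qquad \xi_l=e_{T-l}\in[0,1].$$
In units of one stage, the enrolled masses $M_a$ and the returned masses $R_a$ are
$$M_1=m+\sum_l\xi_l,\qquad R_1=m\rho_1(d)+\sum_l\xi_l\rho_1(l),$$
$$M_0=T-M_1,\qquad R_0=(F-m)\rho_0(d)+\sum_l(1-\xi_l)\rho_0(l).$$
Define the convex function
$$L_\rho(e)=\sum_{a=0,1}\Big(\frac{\sigma_a^2}{R_a}+\frac{\bar\sigma_a^2}{M_a}\Big).$$
Minimizing the efficiency bound of [1, Theorem 3] over allocations with $e_1=1/2$ gives the *oracle variance*
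$$V^*=\operatorname{Var}\{\tau(1,X)-\tau(0,X)\}+T\,\mathbb E\big[\min L_\rho\big],$$
where the minimum is taken separately at each value of $X$.

In [1], probabilities are confined to $[\delta,1-\delta]$. The map $e\mapsto\delta+(1-2\delta)e$ retains at least a fraction $1-\delta$ of each arm's probability. Hence the oracle variance of [1] is at most $V^*/(1-\delta)$.

## 4 Proposed CARA design strategy

A *curve* is a pair $\rho=(\rho_0,\rho_1)$ of nondecreasing maps $\{0,\dots,d\}\to[0,1]$ with $\rho_a(d)\ge\pi$. The loss already incurred by the first $t$ decisions is
$$\Delta_\rho(e_1,\dots,e_t)=\min_{e_{t+1},\dots,e_T}L_\rho(e)-\min L_\rho .$$
Before stage $t$, only lags up to $t-2$ can be estimated. Let $Q_t(e_1,\dots,e_t)$ be the maximum of $\Delta_{\tilde\rho}(e_1,\dots,e_t)$ over curves $\tilde\rho$ that agree with $\rho$ at those lags.

**Algorithm 1** (steps 1–3 are run at each covariate value)

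1. Use $\hat e_1=1/2$. Estimate $\sigma_a^2$ and $\bar\sigma_a^2$ by sample moments of the subjects who respond at once.
2. Before stage $t\ge2$, estimate $\rho_a(l)$ for $l\le\min(t-2,d)$ by proportions in the first cohort. Raise $\hat\rho_a(d)$ to $\pi$ if necessary.
3. Substitute these estimates into $Q_t$ to obtain $\hat Q_t$. Let $\hat e_t$ be the smallest minimizer of $\hat Q_t(\hat e_1,\dots,\hat e_{t-1},\cdot)$ on $[0,1]$.
4. After stage $T$, report
$$\hat\tau=\sum_{x,a,s}(2a-1)\,\hat p(x)\,\hat p(s\mid a,x)\,\bar Y(a,x,s).$$

Here $\hat p$ denotes proportions among all enrolled subjects, and $\bar Y$ is the mean of the returned outcomes in a cell. Empty averages are set to zero.

## 5 Theoretical investigation

For $\pi<1$, write $c_\pi=\max\{3,1+\pi^{-1/2}\}$. Both theorems use the assumptions of Section 2.

**Theorem 1 (Attainment).** *Algorithm 1 gives $\sqrt N(\hat\tau-\tau)\rightsquigarrow\mathcal N(0,V^*)$ at every distribution in*

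*(a) $\mathcal P_1^0$, if $T\ge2d+1$;*

*(b) $\mathcal P_1$, if $T(T-2d-1)\ge d^2/4$;*

*(c) $\mathcal P_\pi$ with $\pi<1$, if $T\ge c_\pi(d+\frac12)$.*

**Theorem 2 (Impossibility).** *Let the model be*

*(a) $\mathcal P_1^0$, with $T<2d+1$; or*

*(b) $\mathcal P_1$, with $T(T-2d-1)<\lfloor(d-1)^2/4\rfloor$; or*

*(c) $\mathcal P_\pi$, with $\pi<1$ and $T<c_\pi d+1$.*

*Then there is $\varepsilon>0$ such that, for every sequence of designs and estimators, some fixed distribution in the model satisfies*
$$\sup_{C>0}\ \limsup_{n\to\infty}\ \mathbb E\min\{N(\hat\tau-\tau)^2,C\}>(1+\varepsilon)V^*. \tag{1}$$

Inequality (1) excludes any limit law with second moment at most $V^*$. No regularity is required of the estimator. Together the theorems locate the shortest sufficient horizon.

| Model | Shortest horizon | Distance between the bounds |
|---|---|---|
| $\mathcal P_1^0$ | $2d+1$ | none |
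| $\mathcal P_1$ | $(1+\sqrt5/2)\,d+O(1)$ | at most one stage |
| $\mathcal P_\pi$, $\ 1/4\le\pi<1$ | $3d+1$ or $3d+2$ | one stage |
| $\mathcal P_\pi$, $\ \pi<1/4$ | $(1+\pi^{-1/2})\,d+O_\pi(1)$ | at most $c_\pi/2$ stages |

In particular, without a lower bound on the response rate, no finite horizon suffices.

Both theorems follow from a deterministic criterion. Fix the variance parameters, and let $I(\rho)$ be the compact interval of values of $m$ at minimizers of $L_\rho$. Call two curves *$k$-twins* if they agree at lags $0,\dots,k-1$. The first $k+1$ allocations cannot depend on which twin is true, and only $F-k-1$ early stages follow them. The relevant condition is therefore
$$\operatorname{dist}\{I(\rho),I(\rho')\}\le F-k-1. \tag{2}$$

**Proposition 3.** *Fix one of the models above.*

*(i) Suppose $T\ge2d+1$, and (2) holds for all variance parameters in the model, all $1\le k\le d$, and all $k$-twins. Then the conclusion of Theorem 1 holds.*

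*(ii) Suppose (2) fails for some variance parameters in the model and some $k$-twins with $1\le k\le\min(d,F-1)$. Then the conclusion of Theorem 2 holds.*

Without surrogates or attrition, each unknown lag moves the optimal $m$ by at most one stage. With a surrogate, the unknown lags also affect which arm should receive the *known* lags. This feedback moves $m$ by up to a further $d^2/(4T)$ stages. Equating that amount with the slack $T-2d-1$ gives $c(c-2)=1/4$ to leading order, whose positive root is $1+\sqrt5/2$.

## 6 Case study: the HIV trial schedule

The synthetic trial of [1] has $d=3$, $T=8$ and no attrition. If the absence of attrition is known, our theorems show that eight is exactly the shortest horizon that guarantees the oracle variance. Seven would suffice with an uninformative surrogate. If the response rate is known only to be at least some $\pi\in[1/4,1)$, ten stages are necessary and eleven suffice.

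This schedule also tests Theorem 2 of [1]. Take $\sigma_a=1$, $\bar\sigma_a=0$, $\rho_a(l)=0.81$ for $l\le2$, and $(\rho_1(3),\rho_0(3))=(0.81,1)$. The enrollment condition of that theorem reads $5/8\ge1/\{1.9(1-\delta)\}$, which holds for $\delta\le0.15$.

By Example 2 in the Appendix, the oracle has $m=23/19$. After four balanced stages, the calibration formula of [1] therefore prescribes a fifth-stage probability that tends to $-15/19$ as $\delta\to0$.

No other rule avoids the problem. Exchanging the arms gives a 3-twin with $m=72/19$, so (2) fails. All the distributions used to prove Proposition 3(ii) for this pair satisfy the enrollment condition. Hence, for all small $\delta$, no design attains the oracle variance of [1] throughout the set where that condition holds. The efficiency bound of [1] is unaffected.

## 7 Discussion

The number of stages needed to match the oracle depends on what is known about attrition and about the surrogate. A surrogate does not make estimation worse. It lowers the oracle variance, and the lower target can take longer to reach.

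Our thresholds concern exact first-order attainment over a whole model. We do not determine the size of the loss below a threshold, and it can be small. We also leave open the additive gaps in the table, the thresholds under a fixed overlap constant, and the efficient computation of step 3 of Algorithm 1 for large $d$.

# Technical Appendix

## A Theoretical proofs

The balanced first stage gives $M_a\ge R_a\ge\pi/2$. So $L$ is jointly continuous in the allocation and the parameters, and limits of minimizers are minimizers. By strict convexity of $z\mapsto1/z$, all minimizers share the same $R_a$, and the same $M_a$ when $\bar\sigma_a>0$.

We write
$$\alpha_a=\sigma_a^2/R_a^2,\qquad\beta_a=\bar\sigma_a^2/M_a^2,\qquad u=d-k,\qquad H=T-2d-1.$$
The right side of (2) equals $u+H$. Primes refer to the second twin. We call lags $l<k$ *known* and lags $k\le l<d$ *unknown*.

### A.1 Proof of Proposition 3

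#### Part (i)

**Step 1. Zero loss can be maintained.** Clearly $Q_1=0$. We claim that $Q_{t-1}=0$ implies $\min_{e_t}Q_t=0$. For $t\ge d+2$ only the true curve enters $Q_t$, so the claim is immediate.

Let $2\le t\le d+1$. Then $t\le F$. Put $y_t=e_1+\dots+e_t$. We have $\Delta_{\tilde\rho}(e_1,\dots,e_t)=0$ exactly when $I(\tilde\rho)$ meets $[y_t,y_t+F-t]$. Over the curves entering $Q_t$, set
$$b_-=\sup\min I(\tilde\rho),\qquad b_+=\inf\max I(\tilde\rho).$$
Thus $Q_t=0$ exactly when $y_t\in[b_--(F-t),b_+]$. This interval is nonempty by (2) with $k=t-1$. The hypothesis $Q_{t-1}=0$ gives $y_{t-1}\le b_+$ and $b_--(F-t)\le y_{t-1}+1$. So the interval meets $[y_{t-1},y_{t-1}+1]$, which proves the claim.

**Step 2. Estimated parameters.** The compact set of curves entering $Q_t$ varies continuously with the known values. Indeed its graph is closed, and a continuation of one set of values becomes a continuation of nearby values after taking its maximum with the last known value. By Berge's maximum theorem, $Q_t$ is jointly continuous. The estimates are consistent, so $\hat Q_t\to Q_t$ uniformly in probability.

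By compactness and Step 1, $Q_{t-1}(\hat e)\to_p0$ implies $\min_{e_t}Q_t(\hat e_1,\dots,\hat e_{t-1},e_t)\to_p0$, and hence $Q_t(\hat e)\to_p0$. Induction up to $t=T$ gives $L_\rho(\hat e)\to_p\min L_\rho$. Consequently $R_a(\hat e)$ converges in probability to its oracle value $R_a^*$. Likewise $M_a(\hat e)\to_pM_a^*$ when $\bar\sigma_a>0$.

**Step 3. Normality.** The cell $(a,x)$ contains $np(x)M_a(\hat e)+o_p(n)$ subjects. The cell $(a,x,s)$ contains $np(x)p(s\mid a,x)R_a^*+o_p(n)$ returned outcomes. Centered sums over cells are martingales of size $O_p(\sqrt N)$. Replacing the counts by these expressions gives $\sqrt N(\hat\tau-\tau)=N^{-1/2}\sum_i\varphi_i+o_p(1)$, where a stage-$t$ subject contributes
$$\varphi=\tau(1,X)-\tau(0,X)-\tau+(2A-1)T\Big[\frac{\tau(A,X,S)-\tau(A,X)}{M_A^*(X)}+\frac{\mathbb 1_{(D\le T-t)}\{Y-\tau(A,X,S)\}}{R_A^*(X)}\Big].$$
The first fraction is read as zero when $\bar\sigma_A(X)=0$.

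The $\varphi_i$ are martingale differences with bounded fourth moments. Their three components are conditionally orthogonal, so their average conditional variance tends to $V^*$ in probability. The martingale central limit theorem [11, Corollary 3.1] completes the proof.

#### Part (ii)

**Step 1. A parametric family.** Replace both curves by their maxima with a sufficiently small positive constant. They remain twins, and (2) still fails because limits of minimizers are minimizers.

If $e$ and $e'$ agree in their first $k+1$ coordinates, then $|m-m'|\le F-k-1$. By compactness there is $\varepsilon_0>0$ such that every such pair satisfies
$$\max\Big\{\frac{L_\rho(e)}{\min L_\rho},\ \frac{L_{\rho'}(e')}{\min L_{\rho'}}\Big\}\ge1+\varepsilon_0. \tag{3}$$
Choose $\varepsilon>0$ and $\eta\in(0,1/2)$ with $1+\varepsilon<(1+\varepsilon_0)(1-4\eta^2)$. Let $X$ be constant. For $\theta\in[-\eta,\eta]^4$, let
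$$S(a)\sim\text{Bernoulli}(\tfrac12+\theta_a),\qquad Y(a)\mid S(a)\sim\mathcal N(\theta_{a+2}+2\bar\sigma_aS(a),\ \sigma_a^2).$$
With delays $\rho$, the oracle variance is at most $T\min L_\rho$ for every $\theta$, and similarly for $\rho'$. Suppose that some design and estimator violate (1) at every $\theta$ and both curves.

**Step 2. Truncation.** Work under $\rho$. Let $Z=\sqrt N(\hat\tau-\tau)$. Let $\tilde Z$ be the scaled error of the inverse probability weighted estimator based on the first stage and the true $\rho$. Then $\mathbb E\tilde Z^4\le B$ for a constant $B$ free of $n$ and $\theta$.

The projection $Z_C$ of $Z$ onto $[\tilde Z-C,\tilde Z+C]$ is the scaled error of another estimator. Considering $|\tilde Z|\le C$ and $|\tilde Z|>C$ separately gives
$$Z_C^2\le\min(Z^2,4C^2)+4\tilde Z^4/C^2.$$
Fix a smooth prior density on the cube that vanishes on the boundary and has finite information matrix $J_0$. The reverse Fatou lemma yields
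$$\limsup_n\mathbb E_{\rm prior}\mathbb E_\theta Z_C^2\le(1+\varepsilon)T\min L_\rho+4B/C^2. \tag{4}$$

**Step 3. Information.** The van Trees inequality [9] states that, in a smooth model with information matrix $J(\theta)$, any estimator of $b^\top\theta$ has Bayes mean squared error at least $b^\top(\mathbb E_{\rm prior}J+J_0)^{-1}b$.

Here $\tau$ is affine in $\theta$, with coefficients $\pm2\bar\sigma_a$ and $\pm1$. The assignment and delay factors of the likelihood are free of $\theta$, and each other factor involves one coordinate. So $J$ is diagonal, with entries $n\mathbb E_\theta M_a/(\frac14-\theta_a^2)$ and $n\mathbb E_\theta R_a/\sigma_a^2$. Let $\bar e$ be the allocation averaged over the data and the prior. Then
$$\mathbb E_{\rm prior}\mathbb E_\theta Z_C^2\ge(1-4\eta^2)\,T L_\rho(\bar e)-o(1).$$
Combining this with (4) and letting $C\to\infty$ gives $\limsup L_\rho(\bar e)<(1+\varepsilon_0)\min L_\rho$. The same holds for $\rho'$ and its mean allocation $\bar e'$.

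The data available at the end of stage $k$ have the same law under both twins. Hence $\bar e$ and $\bar e'$ agree in their first $k+1$ coordinates, which contradicts (3). ∎

### A.2 Proof of Theorem 1

Each hypothesis implies $T\ge2d+1$, so it suffices to verify (2).

In parts (a) and (b) we use the *relaxed* problem, in which $m$ is any real number with $R_0,R_1>0$. A minimizer exists because the domain is bounded and $L\to\infty$ as $R_a\to0$. The function $m\mapsto\min_\xi L$ is convex. Hence clipping a relaxed optimal $m$ to $[\frac12,F-\frac12]$ gives a point of $I(\rho)$.

#### Part (a)

Let $q=\sigma_1/(\sigma_0+\sigma_1)$. Then $L\ge(\sigma_0+\sigma_1)^2/(R_0+R_1)$, with equality when $R_1=q(R_0+R_1)$. So a relaxed minimizer is
$$\xi_l=\mathbb 1_{(\rho_1(l)\ge\rho_0(l))},\qquad m=qF+\sum_l\{q(1-\xi_l)\rho_0(l)-(1-q)\xi_l\rho_1(l)\}.$$
Each summand lies in $[q-1,q]$ and depends only on its own lag. Thus $|m-m'|\le u\le u+H$. ∎

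#### Part (b)

Since $H\ge d^2/(4T)$, it suffices to prove
$$\operatorname{dist}\{I(\rho),I(\rho')\}\le u+\frac{d^2}{4T}. \tag{5}$$

**Step 0. Reductions.** Put $g_a(l)=1-\rho_a(l)$ and $K_a=M_a-R_a\ge0$. Inequality (5) passes to limits. We may therefore assume that $\bar\sigma_a>0$, and that at the known lags the $g_a(l)$ are positive with distinct ratios $g_0(l)/g_1(l)$.

Take relaxed minimizers, labelled so that $m'\ge m$. Write $m'-m=u+h$. We may assume $h>0$. At each minimizer,
$$\alpha_1+\beta_1=\alpha_0+\beta_0,\qquad \partial L/\partial\xi_l=\alpha_1g_1(l)-\alpha_0g_0(l). \tag{6}$$

**Step 1. Known lags move toward arm 0.** Let $j=\sum_{l<k}(\xi_l-\xi_l')^+$. If $j=0$, then $M_1,R_1$ strictly increase from the first twin to the second, while $M_0,R_0$ strictly decrease. This contradicts the first equation of (6). So $j>0$.

By (6), a known lag with $\xi_l>\xi_l'$ satisfies
$$\alpha_1/\alpha_0\le g_0(l)/g_1(l)\le\alpha_1'/\alpha_0'. \tag{7}$$
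A known lag with $\xi_l<\xi'_l$ would satisfy the reverse inequalities. The ratios are distinct, so no such lag exists.

Let $g_a\in(0,1]$ be the average of $g_a(l)$ over known lags, with weights $(\xi_l-\xi'_l)/j$. Then (7) also holds for $g_0/g_1$. By monotonicity, $g_a$ bounds arm $a$'s missing rate at every unknown lag under both twins. Put $r_a=R_a'/R_a$ and $v_a=M_a'/M_a$. Inequality (7) gives $r_1\le r_0$.

**Step 2. Arm 1 shrinks.** Let $u_1=\sum_{l\ge k}\xi_l'$ and $u_0=\sum_{l\ge k}(1-\xi_l)$. Then
$$\mu:=M_1'-M_1=h+u_0+u_1-j,$$
$$K_1'-K_1\le g_1(u_1-j)\le g_1(\mu-h),\qquad K_0'-K_0\ge g_0(j-u_0)\ge g_0(h-\mu). \tag{8}$$
If $\mu\ge0$, then (8) gives $R_1'-R_1\ge g_1h>0$ and $R_0'-R_0\le-g_0h<0$. This contradicts $r_1\le r_0$. Hence $\mu<0$, and so $h<j$ and $v_1<1<v_0$.

Suppose some $\nu$ lies in $(v_1,v_0)\cap[r_1,r_0]$. Then $\alpha_1'+\beta_1'>\nu^{-2}(\alpha_1+\beta_1)$ and $\alpha_0'+\beta_0'<\nu^{-2}(\alpha_0+\beta_0)$, contrary to (6). Therefore $r_0\le v_1$ or $v_0\le r_1$. Exchanging both the arms and the twins swaps these two cases. We may thus assume
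$$r_1\le r_0\le v_1=1-\epsilon,\qquad 0<\epsilon<1. \tag{9}$$

**Step 3. We have $g_0<g_1$.** Let $b=r_0^{-2}$. By (9), $\alpha_1'-\alpha_0'\ge b(\alpha_1-\alpha_0)$. By (6), this is the same as
$$\beta_1(b-v_1^{-2})\ge\beta_0(b-v_0^{-2}).$$
Since $b-v_0^{-2}>b-v_1^{-2}\ge0$, we get $\beta_1>\beta_0$. It follows that $\beta_1'>\beta_0'$, and so $\alpha_1'<\alpha_0'$. Now (7) gives $g_0<g_1$.

**Step 4. Two counts of missing outcomes.** Let $w=k-j$. Under the first twin, $K_0+K_1\le w+g_1(j+u)\le w+g_1(T-w)$. Hence $R_0+R_1\ge(1-g_1)(T-w)$.

From the first twin to the second, the total missing mass rises by at most $(g_0-g_1)j+g_1u\le g_1u$. By (9), it rises by at least $\epsilon(R_0+R_1)$. Thus
$$\epsilon(1-g_1)(T-w)\le g_1u. \tag{10}$$

Next, (9) gives $K_1'\ge(1-\epsilon)K_1$ and $\mu=-\epsilon M_1$. Substituting in (8) yields $g_1h\le\epsilon(K_1-g_1M_1)$. With $m^-=\max(-m,0)$,
$$K_1-g_1M_1=\sum_l\xi_l\{g_1(l)-g_1\}-g_1m\le(1-g_1)w+g_1m^-.$$
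Indeed, the moved mass contributes zero to the sum, the unknown lags contribute at most zero, and the remaining mass is at most $w$. Setting $h_0=h-m^-$, we obtain
$$g_1h_0\le\epsilon(1-g_1)w. \tag{11}$$

**Step 5. Conclusion.** Inequalities (10) and (11) give $h_0(T-w)\le uw$. Since $h_0<j$,
$$h_0T\le w(u+h_0)\le w(u+j)=w(d-w)\le d^2/4.$$
A negative $m$ is clipped to the same value as $0$. So the clipped values of $m$ and $m'$ differ by at most $\max(u+h_0,0)$. This proves (5). ∎

#### Part (c)

**Step 0. Normalization.** Measure all masses, including $T,F,H,k,u,m$ and $\xi_l$, in units of $d+\frac12$ stages. This multiplies $L$ by a constant. Write $r=T-1$ and $h=H$ in these units. Then
$$r\ge\max(2,\pi^{-1/2}),\qquad h=r-1\ge1,\qquad 0<k\le1.$$
Suppose (2) fails, and take minimizers of the original problems with $m'-m>u+h$. Set $y_1=m+u$ and $y_0=F-m'+u$. Both are positive, and
$$y_0+y_1<F+u-h=2-k. \tag{12}$$
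By exchanging both the arms and the twins, we may assume $y_0\le y_1$. We will also use the elementary bound
$$\frac{ry+v/r}{y+h}\le\frac{2y+v/2}{y+1}\qquad(0\le y\le1,\ v\ge0), \tag{13}$$
which follows from $(r-2)(y-1)\le0$.

**Step 1. Bookkeeping for one arm.** Give the superscript $-$ to the twin under which the arm has less early mass, and $+$ to the other. So $-$ is the first twin for arm 1 and the second twin for arm 0. Let $\pi^\pm$ be the arm's eventual response rates, and let $\kappa=\pi^-/\pi^+\le r^2$.

Call $(\xi_l-\xi_l')^+$, for known $l$, the *moved mass*, and let $j$ be its total. Each arm holds this mass in its own state $-$. Let $\pi^+q$ be the returned mass that it yields in that arm. Let $\pi^+w$ be the yield of the known-lag mass that the arm holds under both twins. Known response rates are at most $\min(\pi^-,\pi^+)$, so
$$q\le j\min(1,\kappa),\qquad w\le(k-j)\min(1,\kappa).$$
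For arm $a$,
$$\frac{R^-}{R^+}<E_a:=\frac{\kappa y_a+q+w}{y_a+h+w},\qquad\frac{M^-}{M^+}<\frac{y_a+k}{y_a+h}. \tag{14}$$
The quantities $\kappa,q,w$ always refer to the arm under discussion.

**Step 2. An optimality inequality.** Fix $\lambda\ge0$. Consider giving an arm $1+\lambda j$ units of early mass while removing $\lambda$ times the moved mass. In this direction, the arm's part of $L$ decreases at the positive rate
$$\psi^\pm(\lambda)=\alpha^\pm\{\pi^\pm(1+\lambda j)-\lambda\pi^+q\}+\beta^\pm.$$
At the first minimizer, a small transfer of this kind from arm 0 to arm 1 is feasible. So $\psi_1^-(\lambda)\le\psi_0^+(\lambda)$. At the second minimizer, lowering $m'$ is feasible. So $\psi_0^-(0)\le\psi_1^+(0)$.

Multiply these inequalities, bound each ratio of sums by the larger termwise ratio, and apply (14). This gives $G_1G_0>1$, where
$$G_1=\max\Big\{\frac{y_1+k}{y_1+h},\ \frac{E_1}{\sqrt{\kappa+\lambda(\kappa j-q)}}\Big\},\qquad G_0=\max\Big\{\frac{y_0+k}{y_0+h},\ E_0\sqrt{\frac{1+\lambda(j-q)}{\kappa}}\Big\}.$$
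It remains to find $\lambda$ with $G_1G_0\le1$.

**Step 3. The case $y_0\ge k/2$.** Take $\lambda=0$. For either arm,
$$\frac{E_a}{\sqrt\kappa}\le\frac{\sqrt\kappa\,y_a+k\min(\sqrt\kappa,1/\sqrt\kappa)}{y_a+h}\le\frac{\max(y_a+k,\ ry_a+k/r)}{y_a+h}.$$
The second inequality uses monotonicity for $\kappa\le1$ and convexity in $\sqrt\kappa$ on $[1,r]$.

Since $y_a\ge k/2$ and $r\ge2$, we get $G_a\le f(y_a)$, where $f(y)=(ry+k/2)/(y+h)$. This function is increasing and concave. By (12),
$$\sqrt{G_1G_0}\le f(1-k/2)=\frac{r-(r-1)k/2}{r-k/2}\le1.$$

**Step 4. The case $y_0<k/2$.** Put $z=y_0+k$, $\lambda=1/z$ and $b=(y_0+1)/z\ge1$. Note that $\lambda k\le1$. We show that $G_0\le1/b$ and $G_1\le b$. The first entry of each maximum satisfies its bound because $k\le1\le h$.

*Arm 0.* Let $v=q+w\le k\min(1,\kappa)$. Since $j-q\le k-v$, the squared second entry is at most
$$\frac{(\kappa y_0+v)^2\{1+\lambda(k-v)\}}{\kappa(y_0+h)^2}.$$
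For $\kappa\le1$ and fixed $v/\kappa$, this increases with $\kappa$, because $\lambda k\le1$. For $\kappa\ge1$ and fixed $v$, it is convex in $\kappa$. So it suffices to consider $\kappa\in\{1,r^2\}$ and $v\in[0,k]$. By (13), the expression is then at most
$$\frac{\max\{y_0+v,\ (4y_0+v)/2\}^2\,\{1+\lambda(k-v)\}}{(y_0+1)^2}.$$
For $p\ge0$, the function $(p+v)^2\{1+\lambda(k-v)\}$ increases on $[0,k]$ whenever $\lambda(p+k)\le2$. This holds for $p=y_0$ and $p=4y_0$, since $4y_0+k\le2z$. Setting $v=k$ gives the bound $z^2/(y_0+1)^2=b^{-2}$.

*Arm 1.* Since $q\le\kappa j$, the second entry is at most $E_1/\sqrt\kappa$. If $\kappa\le1$, this is at most $(y_1+k)/(y_1+h)\le1$. If $\kappa\ge1$ and $E_1\le1$, it is again at most $1$.

Assume then that $\kappa\ge1$ and $E_1>1$. The entry does not decrease if we successively set $w=0$, raise $q$ to $j$, and raise $y_1$ to $y:=2-z$, which exceeds $y_1$ by (12). So its square is at most
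$$\frac{(\kappa y+j)^2}{(y+h)^2\{\kappa+\lambda(\kappa-1)j\}}.$$
This is convex in $\kappa$, being the square of an affine function divided by a positive affine function. At $\kappa=1$ it is at most $1$. At $\kappa=r^2$, use
$$1+\lambda j(1-r^{-2})\ge1+\tfrac34\lambda j\ge(1+\lambda j/4)^2.$$
It therefore suffices to show
$$\frac{ry+j/r}{y+h}\le b\Big(1+\frac{j}{4z}\Big). \tag{15}$$

If $z\le1$, then $y+h\ge r$ and $y\le1/z$. The left side of (15) is at most $1/z+j/4\le z^{-1}\{1+j/(4z)\}$, and $z^{-1}\le b$.

If $z=1+\zeta>1$, then $y=1-\zeta$. By (13), the left side of (15) is at most
$$1+\frac{j/2-\zeta}{2-\zeta}\le1+\frac{j}{4(1+\zeta)}.$$
The last inequality is equivalent to $3j\zeta\le4\zeta(1+\zeta)$, which holds since $j\le1$. This proves (15).

In both cases $G_1G_0\le1$, contradicting Step 2. ∎

### A.3 Proof of Theorem 2

By Proposition 3(ii), it suffices to exhibit twins that violate (2). In Examples 1 and 2 we take $\sigma_a=1$ and $\bar\sigma_a=0$, and obtain $\rho'$ from $\rho$ by exchanging the arms. Thus $m'=F-m$.

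**Example 1: $T<(1+\pi^{-1/2})d+1$, with $k=1$ and $\pi\le1$.** Let $\rho_1(0)=0$ and $\rho_1(l)=1$ for $l\ge1$. Let $\rho_0(l)=0$ for $l<d$ and $\rho_0(d)=\pi$. Every minimizer gives lags $1,\dots,d-1$ to arm 1, so
$$L=\frac1{m+d-1}+\frac1{\pi(F-m)}.$$
The unconstrained minimum has $F-m=(T-1)/(1+\sqrt\pi)$, which exceeds $F-1$ by the assumption on $T$. Hence the constrained optimal $m$ is unique and less than $1$. It follows that $m'-m>F-2$, violating (2).

Taking $\pi=1$ proves part (a), and also part (b) when $H<0$.

**Example 2: $\pi<1$ and $2d+1\le T\le3d$, with $k=d$.** Take $p\in[\pi,1)$ close to $1$. Let $\rho_0(d)=1$, and let all other values of $\rho_0$ and $\rho_1$ equal $p$. Consider the feasible point
$$\xi\equiv1,\qquad m=\frac{F-\sqrt p\,d}{1+\sqrt p}.$$
There $\partial L/\partial m=0$ and $\partial L/\partial\xi_l=(p-1)/R_0^2<0$, so it is the unique minimizer. As $p\to1$, $m'-m\to d$. Since $d>H=F-k-1$, (2) fails for $p$ close to $1$.

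Examples 1 and 2 together prove part (c).

**Example 3: $\pi=1$, $H\ge0$ and $HT<\lfloor(d-1)^2/4\rfloor$.** Put
$$w=\lfloor(d-1)/2\rfloor,\qquad j=H+1,\qquad k=w+j,\qquad u=d-k.$$
The hypothesis says $HT<w(u+H)$, which forces $w,u\ge1$. Choose $z\in(H,H+1)$ with $zT<w(u+z)$. For small $\gamma>0$, define
$$g_0=\gamma,\qquad g_1=\frac{\gamma\,w(u+z)}{z\{T-\gamma(j+u)\}}>g_0,\qquad\nu=\frac{w}{w+g_1z}.$$
The table gives the missing rates $(1-\rho_1,\,1-\rho_0)$ and a candidate allocation for each twin.

| Lags | Rates under $\rho$ | Rates under $\rho'$ | Sum of $\xi_l$ | Sum of $\xi'_l$ |
|---|---|---|---|---|
| $l<w$ | $(1,1)$ | $(1,1)$ | $w$ | $w$ |
| $w\le l<k$ | $(g_1,g_0)$ | $(g_1,g_0)$ | $z$ | $0$ |
| $k\le l<d$ | $(0,g_0)$ | $(g_1,g_0)$ | $u$ | $0$ |

Complete the candidates by setting $m=(F-z-u)/2$ and $m'=\nu M_1-w$, where $M_1=m+w+z+u$. As $\gamma\to0$, we have $m'-m\to z+u$. Since $z+u<d-w\le F-2$, both $m$ and $m'$ are feasible for small $\gamma$.

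By construction $M_1'=\nu M_1$. Arm 1's missing mass changes from $w+g_1z$ to $w$, so $R_1'=\nu R_1$. The definition of $g_1$ is equivalent to
$$T-g_0(j+u)=\nu\{T-g_0(j-z)\},$$
and subtracting $M_1'=\nu M_1$ gives $R_0'=\nu R_0$.

Now choose the variance parameters
$$\sigma_1^2=g_0R_1^2,\qquad\sigma_0^2=g_1R_0^2,\qquad\bar\sigma_1^2=(g_1-g_0)M_1^2,\qquad\bar\sigma_0^2=0.$$
At the first candidate, $(\alpha_1,\alpha_0,\beta_1,\beta_0)=(g_0,g_1,g_1-g_0,0)$. At the second, these values are multiplied by $\nu^{-2}$. At both, $\partial L/\partial m=0$. The derivative in $\xi_l$ is zero at lags with rates $(g_1,g_0)$, and negative at lags with rates $(1,1)$ or $(0,g_0)$. By convexity, both candidates are optimal.

Any other minimizer also has $\xi_l=1$ wherever the derivative is negative, and has the same $M_1$ and $R_1$. The difference $M_1-R_1$ then determines arm 1's mass at the remaining lags, and $M_1$ determines $m$. So $I(\rho)=\{m\}$ and $I(\rho')=\{m'\}$.

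For small $\gamma$, their distance is close to $z+u$, which exceeds $H+u=F-k-1$. This violates (2) and completes part (b). ∎
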